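\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\op}{op}
\title{Dynamic Interval Scheduling with Random Start and End Times:\\ PSPACE-Completeness and a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gong and Toriello introduced two models of interval scheduling in which a task's random interval is disclosed when the task is accepted, and proved both NP-hard. We show that both are PSPACE-complete. For the conservative model with $n$ tasks, we also determine, up to a constant, how far this hardness extends to approximation. Approximating the optimal value within a small constant times $\log n$ is PSPACE-complete, even with unit weights, whereas for factors between $8\lceil\log n\rceil$ and $n^{1-\varepsilon}$ it is NP-complete. Without singleton tasks, the conservative model can be solved in polynomial time.
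\end{abstract}

\section{Introduction}

In \emph{interval scheduling}, each of $n$ weighted tasks requests an interval of time slots, and one looks for a heaviest collection of disjoint requests. This is the maximum-weight independent set problem on an interval graph, and a short dynamic program solves it \cite{KT}.

Gong and Toriello \cite{GT} let the intervals be random and hidden until acceptance. In their first model, DSRSE, an acceptance removes the tasks that actually conflict with it. In the conservative model, CDSRSE, it removes every task that could conflict with it. They prove that both are NP-hard \cite[Proposition 2.1 and Theorem 3.2]{GT}, building on the hardness of dynamic node packing on stars due to Muir and Toriello \cite{MT}. The reduction for CDSRSE starts from the partition problem, uses nonuniform weights, and concerns exact optimization only. We know of no stronger hardness result for either model.

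PSPACE-hardness for sequential decisions under uncertainty goes back to games against nature \cite{Pap}; see \cite{DGV} for stochastic packing. Condon, Feigenbaum, Lund and Shor \cite{CFLS} proved PSPACE-hardness of approximation through probabilistically checkable debates with a random player. Their theorem yields hardness within some constant factor for online stochastic matching \cite{PPSW}. In such debates and in online matching, the order of events is imposed on the decision maker. Our scheduler chooses the order, and it can suppress a random event by skipping the task that causes it. To obtain a large gap, we must handle schedulers that skip almost all of the randomness.

Our main result, Theorem~\ref{thm:main}, shows that CDSRSE is PSPACE-hard to approximate within a factor of order $\log n$. This order is best possible unless $\mathrm{NP}=\mathrm{PSPACE}$, and NP-hardness persists up to $n^{1-\varepsilon}$. Section~\ref{sec:D} defines DSRSE and proves it PSPACE-complete. Section~\ref{sec:C} states the main theorem and proves the upper bounds. Section~\ref{sec:U} proves the lower bounds, using unit weights only.

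\section{Dynamic Scheduling with Random Intervals}\label{sec:D}

We use the model of \cite{GT}. There are tasks $N=[n]$ with weights $w_i\geq0$, and slots $M=[m]$. Task $i$ has a random interval $I_i$, and these intervals are independent. For an \emph{interval task}, $I_i=[\widetilde s_i,\widetilde e_i]$, where the endpoints are independent and their supports satisfy $\max S_i\leq\min E_i$. For a \emph{singleton task}, $I_i$ consists of one random slot with arbitrary support $S_i$.

A policy repeatedly accepts an available task $i$, collects $w_i$, and sees $I_i$. In \emph{dynamic scheduling with random start and end times (DSRSE)}, the tasks $j$ with $I_j\cap I_i\neq\emptyset$ are then deleted. The policy learns which tasks these are, but not their intervals. We write $\OPT$ for the largest expected weight a policy can collect. Allowing a policy to randomize or to stop early does not change $\OPT$. Throughout, distributions are listed explicitly, the data are rational, and $\log$ has base two.

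\begin{theorem}\label{thm:D}
Deciding whether $\OPT\geq\theta$ for a DSRSE instance and a rational $\theta$ is PSPACE-complete, even if each task has at most three possible intervals.
\end{theorem}

\begin{proof}
For membership, let $U(h)$ be the probability of the observations in a history $h$ times the optimal value remaining after $h$. Then
\[
U(h)=\max_i\sum_{h'}\bigl(w_i\Pr(h')+U(h')\bigr),
\]
where $i$ ranges over available tasks and $h'$ over the extensions of $h$ by accepting $i$; at terminal histories $U=0$. Each $\Pr(h')$ is a product of one easily computed factor per task. All values have a common denominator of polynomial length, and the recursion has depth at most $n$. Depth-first evaluation therefore takes polynomial space.

\emph{A quadratic game.} Let $\Phi$ be a quantified 3-CNF formula with variables $v_1,\dots,v_\nu$, in quantifier order. Introduce further binary variables $\bar v_k$ for $k\in[\nu]$, and $y_{Cl}$ for each literal $l$ of each clause $C$. Let $\bar l$ stand for $\bar v_k$ if $l=v_k$, and for $v_k$ if $l=\neg v_k$. Put
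\[
F=\sum_k(v_k+\bar v_k-2v_k\bar v_k-1)+\sum_C\Bigl(\sum_{l\in C}y_{Cl}(1-\bar l)-\sum_{\{l,l'\}\subseteq C}y_{Cl}y_{Cl'}-1\Bigr).
\]
Each term of the two outer sums is a nonpositive integer. The new variables can make all of these terms zero exactly when $v$ satisfies every clause.

List all variables as $z_1,\dots,z_r$, beginning with $v_1,\dots,v_\nu$. Call the universal variables \emph{coins} and all others \emph{choices}. Let $F^*$ be the maximum of $\E F$ when the variables are set in order, coins uniformly at random and choices by the player. Then $F^*=0$ if $\Phi$ is true, and $F^*\leq-2^{-\nu}$ otherwise. We can write
\[
F(z)=\phi_0+\sum_k\phi_kz_k-\sum_{\{k,k'\}\in\mathcal E}z_kz_{k'},
\]
where $\mathcal E$ is the edge multiset of a loopless multigraph on $[r]$ without isolated vertices.

\emph{The instance.} For $k=1,\dots,r$, lay out from left to right a slot $o_k$, one slot $u_{ek}$ for each edge $e$ at $k$, and a slot $l_k$. To the right of all these, give each edge $e=\{k,k'\}$ two adjacent slots $g_{ek},g_{ek'}$. Every task will have one \emph{exceptional} realization, of probability $\xi$.

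An interval task of \emph{level} $k$ has a deterministic start. It is \emph{plain} if it starts at $o_k$, and \emph{extended} if it starts at $l_{k-1}$, which is allowed for $k\geq2$. Its exceptional end is $l_k$. Otherwise it ends at $o_k$, which encodes $z_k=1$, or at $l_k-1$, which encodes $z_k=0$. A coin has one end distribution, in which the two encodings are equally likely. A choice has two end distributions, one for each encoding. We create a task for every combination of start and end distribution.

Each edge $e=\{k,k'\}$ has three \emph{edge tasks}. One is an interval task of weight $12$ occupying $g_{ek}$ and $g_{ek'}$. The others are singleton tasks of weight $8$, uniform on $\{u_{ek},g_{ek}\}$ and on $\{u_{ek'},g_{ek'}\}$. In its exceptional realization, the interval task starts at $o_r$ instead, and a singleton is located at $o_r$.

The \emph{small weight} of an edge task is its weight. The small weight of a level-$k$ task is $\phi_k-4\deg(k)$ if $k$ is a choice and the task encodes $1$, and zero otherwise. A level task weighs $A$, plus $A'$ if it is extended, plus its small weight. With $S$ the sum of the absolute values of all small weights, set
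\[
\xi=2^{-\nu}/(8nS),\qquad A'=3S/\xi^n,\qquad A=(rA'+3S)/\xi^n.
\]
These numbers have polynomial length, all weights are positive, and every joint realization has probability at least $\xi^n$.

Call a policy \emph{orderly} if it begins by accepting one task from each of the levels $1,\dots,r$, in this order, taking an extended task whenever the current level has one available. This is always possible. Apart from small weights, every orderly policy earns $\Gamma:=rA+(r-1)(1-\xi)A'$ in expectation.

\emph{Every optimal deterministic policy is orderly.} At most one task per level can be accepted, since the level-$k$ tasks share $o_k$. A policy that misses a level in some realization has value at most $rA-\xi^nA+rA'+S<\Gamma-S$. Thus an optimal policy never misses a level.

It follows that no interval accepted before level $k$ meets $[o_k+1,l_k]$. Otherwise, take the first such acceptance and change the ends of all level-$k$ tasks to $l_k$. The earlier observations are unchanged, and now level $k$ is missed. Hence the history before level $k$ is served does not depend on the ends of the level-$k$ tasks. The event $G_k$ that the accepted level-$k$ task ends before $l_k$ therefore has probability $1-\xi$.

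An extended task of level $k+1$ can be accepted only on $G_k$. It must be accepted in every realization in $G_k$, since otherwise the value is at most $\Gamma-\xi^nA'+S<\Gamma-S$. Suppose level $k+1$ is served before level $k$ in some realization. By the previous paragraph, the task used is plain. Making all level-$k$ ends nonexceptional gives a realization in $G_k$ in which the same plain task is used, a contradiction.

Finally, suppose an edge task is accepted before level $r$. Take the first one and make it exceptional. All intervals accepted earlier lie to the left of $o_r$, so the earlier observations are unchanged. Now level $r$ is missed, again a contradiction.

\emph{The small weights.} Suppose first that exceptional realizations never occur. An orderly policy then sets $z_1,\dots,z_r$ in order, after which the edges form independent problems on disjoint slots. For $e=\{k,k'\}$, let $X_e=16$ if both singletons lie on their $g$-slots, and $X_e=12$ otherwise. Then $\E X_e=13$, and $X_e$ bounds the weight collected on these two slots. We claim that the optimal value of edge $e$, given the history $h$ after level $r$, is
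\begin{equation}\label{eq:edge}
\E[X_e\mid h]+4z_k+4z_{k'}-z_kz_{k'}.
\end{equation}

A singleton located at $u_{ek}$ can be collected exactly when $z_k=1$, and in that case $h$ says nothing about its location. This accounts for $4z_k+4z_{k'}$, and it remains to consider the $g$-slots.

If $z_k=0$, the policy knows whether the singleton of $k$ lies on $g_{ek}$. If it does not, the policy accepts the interval task. If it does, the policy first accepts the other singleton, when available. It then accepts the singleton of $k$ if the other landed on $g_{ek'}$, and the interval task otherwise. This always collects $X_e$ on the $g$-slots. The case $z_{k'}=0$ is symmetric.

If $z_k=z_{k'}=1$, then $\E[X_e\mid h]=13$. Starting with the interval task collects $12$ on the $g$-slots. Starting with a singleton collects at best $\frac12(8+4)+\frac12\cdot12=12$ there in expectation. This proves \eqref{eq:edge}.

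Summing \eqref{eq:edge} and adding the small weights of the levels gives expected small weight $\E F(z)+\Gamma'$, where
\[
\Gamma'=13|\mathcal E|-\phi_0+\tfrac12\sum_{k\text{ a coin}}(4\deg(k)-\phi_k).
\]
The singleton locations are independent of the coins, so observing some of them does not help to maximize $\E F$. The best expected small weight is thus $F^*+\Gamma'$.

Restoring the exceptional realizations changes the expected small weight of any orderly policy by at most $2Sn\xi=2^{-\nu}/4$. Hence $\OPT\geq\Gamma+\Gamma'-2^{-\nu-1}$ if and only if $\Phi$ is true.
\end{proof}

\section{The Conservative Model}\label{sec:C}

Let $H_j$ be the set of slots that task $j$ occupies with positive probability. In \emph{conservative DSRSE (CDSRSE)}, accepting $i$ deletes the tasks $j$ with $I_i\cap H_j\neq\emptyset$. Nothing is learned about $I_j$ before $j$ is accepted. From now on, $\OPT$ refers to this model.

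\begin{example}
Take two unit-weight singleton tasks, both uniform on $\{1,2\}$. Under DSRSE the second task survives the first with probability $1/2$, so the value is $3/2$. Under CDSRSE it never survives, and the value is $1$.
\end{example}

For $\gamma=\gamma(n)\geq1$, let $\Gap(\gamma)$ be the following promise problem: given a CDSRSE instance with $n\geq2$ tasks and a rational $\theta>0$, distinguish $\OPT\geq\theta$ from $\OPT<\theta/\gamma$. The exact problem is $\Gap(1)$, and a $\gamma$-approximation of $\OPT$ solves $\Gap(\gamma)$. Hardness is under deterministic polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma_0>0$ such that the following hold.
\begin{enumerate}[(a)]
\item $\Gap(\gamma)$ is PSPACE-complete if $\gamma\leq\max\{1,\gamma_0\log n\}$.
\item $\Gap(\gamma)$ is in NP if $\gamma\geq8\lceil\log n\rceil$.
\item For each fixed $\varepsilon\in(0,1)$, $\Gap(\gamma)$ is NP-hard if $\gamma\leq n^{1-\varepsilon}$.
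\end{enumerate}
Parts (a) and (c) hold even when every task is a singleton task of weight one.
\end{theorem}

Under the DSRSE rule, instances with only singleton tasks are solved by a greedy policy \cite[Proposition 2.3]{GT}. The hardness in (a) and (c) is therefore caused by the conservative rule.

Membership in PSPACE follows from the recursion in the proof of Theorem~\ref{thm:D}. We prove (b) next, and the hardness statements in Section~\ref{sec:U}.

\subsection{Bounds}

For $i\neq j$, let $p_{ij}:=\Pr(I_i\cap H_j\neq\emptyset)$, and put $\Lambda:=\lceil\log n\rceil$. A sequence $j_1,\dots,j_k$ of distinct tasks is \emph{light} if $\sum_{r<s}p_{j_rj_s}\leq\Lambda$ for every $s$. Let $\beta$ be the largest total weight of a light sequence. We compare $\beta$ with a random path of the optimal policy, an idea used for stochastic probing in \cite{GNS}.

\begin{proposition}\label{prop:light}
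Every instance with $n\geq2$ satisfies $\beta/(4\Lambda)\leq\OPT\leq2\beta$.
\end{proposition}

\begin{proof}
Take a light sequence of weight $\beta$ and select each of its tasks independently with probability $1/(2\Lambda)$. Go through the selected tasks in order, accepting those that are available. By a union bound, a selected task $j_s$ is deleted before its turn with probability at most $\sum_{r<s}p_{j_rj_s}/(2\Lambda)\leq1/2$. This gives the lower bound.

Now let an optimal policy accept $i_1,i_2,\dots$, and fix a task $j$. Define
\[
X_s=\mathbf 1\{j\text{ is not deleted by }i_1,\dots,i_s\}\exp\Bigl(\sum_{r\leq s}p_{i_rj}\Bigr),
\]
frozen just before $j$ is accepted or when the policy ends. Since $(1-x)e^x\leq1$, this is a nonnegative supermartingale with $X_0=1$. The probability that $j$ is accepted after the sum has exceeded $\Lambda$ is therefore at most $e^{-\Lambda}\leq1/n$. Removing all tasks for which this happens from $i_1,i_2,\dots$ leaves a light sequence. Hence $\OPT\leq\beta+\frac1n\sum_jw_j\leq2\beta$, because a single task forms a light sequence.
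\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The certificate is a light sequence of weight at least $\theta/2$, which can be checked in polynomial time. By Proposition~\ref{prop:light}, one exists if $\OPT\geq\theta$, and its existence implies $\OPT\geq\theta/(8\Lambda)$.
\end{proof}

Before turning to hardness, we show that it requires singleton tasks.

\begin{proposition}
If all tasks are interval tasks, an optimal CDSRSE policy and its value can be computed in polynomial time.
\end{proposition}

\begin{proof}
Each $H_i$ is now an interval. Let $V(a,b)$ be the optimal value for the tasks with $H_i\subseteq[a,b]$, and zero if there are none. After such a task $i$ is accepted, the survivors are exactly the tasks with $H_j\subseteq[a,\widetilde s_i-1]$ or $H_j\subseteq[\widetilde e_i+1,b]$. The two groups are independent and cannot delete each other's tasks, so
\[
V(a,b)=\max_{i:H_i\subseteq[a,b]}\bigl\{w_i+\E V(a,\widetilde s_i-1)+\E V(\widetilde e_i+1,b)\bigr\}.
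\]
We have $\OPT=V(1,m)$. The only endpoints needed are $1$, $m$, and the neighbors of listed support points. All values have a common denominator of polynomial length.
\end{proof}

\section{Hardness with Uniform Weights}\label{sec:U}

We work with a more flexible description of unit-weight instances. A \emph{deletion game} has a nonempty finite set of tasks. Each task has an independent random \emph{outcome}, drawn from an explicit list with positive rational probabilities, and each outcome specifies a set of tasks. Accepting an available task earns one unit, reveals its outcome, and deletes the specified set. A policy may stop at any time.

\begin{lemma}\label{lem:embed}
A deletion game with $n$ tasks and optimal value $V$ can be converted in polynomial time into a CDSRSE instance with $n$ unit-weight singleton tasks and $V/2\leq\OPT\leq3V/2$.
\end{lemma}

\begin{proof}
Create a slot $(j,o)$, owned by $j$, for each outcome $o$ of each task $j$. The support of $j$ consists of its own slots and of the slots $(i,o)$, $i\neq j$, whose outcome deletes $j$. If there are slots of the second kind, spread probability $1/(2n^2)$ evenly over them. Distribute the remaining probability over the slots owned by $j$, in proportion to the outcome probabilities.

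When $j$ lands on $(j,o)$, it deletes exactly the other tasks specified by $o$. We can couple the instance and the game so that, with probability at least $1-1/(2n)$, every task lands on the slot of its own outcome. A policy for either can thus be run on the other with expected loss at most $1/2$. Since $V\geq1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Given a graph $G$ on $n$ vertices, let each vertex be a task whose only outcome deletes its neighbors. The value of this game is the stability number $\alpha(G)$. Zuckerman \cite{Zuc} proved that it is NP-hard to distinguish $\alpha(G)\geq k$ from $\alpha(G)<k/n^{1-\varepsilon/2}$. Lemma~\ref{lem:embed} loses a factor of $3$ in the gap, which is at most $n^{\varepsilon/2}$ for large $n$.
\end{proof}

Part (a) takes three steps. We give an interactive proof that stays sound when the prover controls most of the challenges, and we make its histories locally testable. We then use the tests to build an operation on deletion games that increases the gap by a factor of order $(\log n)^{1/3}$, until the gap reaches order $\log n$.

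Several ingredients are borrowed. Encoding the history of a debate in each round comes from \cite{CFLS}; see also \cite{Dru} for error-resilient debates. Combining queries along a curve is a standard device \cite{ALMSS}. The conflict graph on local assignments is that of \cite{FGLSS}, and substituting one instance into the vertices of another is the classical way to amplify gaps for independent sets \cite{GJ}.

\subsection{An Interactive Proof}

Fix a quantified 3-CNF formula $\Phi$ of length $\ell$ with $\nu$ variables. By padding, we assume that $\ell$ is sufficiently large. We use Shen's form of the arithmetization behind $\mathrm{IP}=\mathrm{PSPACE}$ \cite{Sha,She}. It provides $T,D_0\leq\operatorname{poly}(\ell)$ and, over any field, polynomials $f_0,\dots,f_T$ in $\nu$ variables of total degree at most $D_0$. The polynomial $f_0$ is given by an explicit arithmetic formula. The polynomial $f_T$ is the constant $1$ if $\Phi$ is true, and $0$ otherwise. For $k\in[T]$,
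\begin{equation}\label{eq:shen}
f_k(z)=\op_k\bigl(z,f_{k-1}(z^{k,0}),f_{k-1}(z^{k,1})\bigr).
\end{equation}
Here $z^{k,a}$ is $z$ with a specified coordinate $j=j(k)$ replaced by $a$, and $\op_k(z,u,v)$ is a specified one of $uv$, $u+v-uv$ and $(1-z_j)u+z_jv$.

Let $L,B,R$ be the least powers of two satisfying
\[
L^3\geq\log\ell,\qquad B\geq TL,\qquad R\geq\ell,
\]
and put $D:=2TBD_0$. Note that $L^3=\Theta(\log\ell)$. A \emph{pattern} is a subset of $[L^2]$ of size $L^2/2$. A \emph{challenge} is an array $\rho$ of patterns $\rho(c,i)$, indexed by $c\in[R]$ and $i\in[L]$. Through their incidence vectors, we regard challenges as distinct elements of the field $\F$ of order $2^{RL^3}$. Fields of characteristic two can be constructed deterministically in time polynomial in their degree \cite{Sho}.

A \emph{history of length} $t\in[B]$ is a sequence $h=(g_1,\rho_1,\dots,\rho_{t-1},g_t)$. Each $\rho_s$ is a challenge, and each \emph{message} $g_s=(g_{s,0},\dots,g_{s,T})$ consists of univariate polynomials over $\F$ of degree at most $D$. We write $h_s$ for the prefix ending with $g_s$.

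Fix distinct elements $\zeta_{s,k,a}\in\F$ for $s\in[B]$, $k\in[T]$ and $a\in\{0,1\}$. A history determines curves $C_u:\F\to\F^\nu$ and points $z_u:=C_u(\rho_u)$ as follows. Set $C_1=0$. For $u>1$, let $C_u$ be the polynomial curve of least degree with $C_u(\zeta_{s,k,a})=z_s^{k,a}$ for all $s<u$ and all $k,a$. Each $f_k\circ C_u$ has degree at most $D$. The history is \emph{valid} if, for all $u\leq t$,
\begin{gather}
g_{u,0}=f_0\circ C_u,\qquad g_{u,T}=1,\label{eq:v1}\\
g_{s,k}(\rho_s)=\op_k\bigl(z_s,g_{u,k-1}(\zeta_{s,k,0}),g_{u,k-1}(\zeta_{s,k,1})\bigr),\qquad s<u,\ k\in[T].\label{eq:v2}
\end{gather}
Validity can be checked in polynomial time, and it is inherited by prefixes.

\begin{lemma}\label{lem:ip}
If $\Phi$ is true, the \emph{honest} messages $g_{u,k}=f_k\circ C_u$ give valid histories for all challenges. If $\Phi$ is false, each valid history $h$ can be assigned a set $\Bad(h)$ of at most $D$ challenges so that the following holds. In every valid history $h$ of length $t$, all but at most $T$ indices $s<t$ satisfy $\rho_s\in\Bad(h_s)$.
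\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:shen}. Let $\Phi$ be false. For a valid history $h_s$ of length $s$, let $\lambda_s$ be the least $k$ with $g_{s,k}\neq f_k\circ C_s$. By \eqref{eq:v1}, it exists and lies in $[T]$. Let $\Bad(h_s)$ consist of the challenges at which $g_{s,\lambda_s}$ and $f_{\lambda_s}\circ C_s$ agree. There are at most $D$ of them.

Suppose $\rho_s\notin\Bad(h_s)$ and $s<u\leq t$. Comparing \eqref{eq:shen} with \eqref{eq:v2} at $k=\lambda_s$ shows that $g_{u,k-1}\neq f_{k-1}\circ C_u$, so $\lambda_u<\lambda_s$. The indices $s$ with $\rho_s\notin\Bad(h_s)$ therefore have distinct values $\lambda_s\in[T]$.
\end{proof}

\subsection{Local Tests}

Write all histories and patterns as distinct bit strings of a common length, and apply an explicit binary linear code of constant rate and constant relative distance \cite{Jus}. After padding with zeros, we obtain a map $\Enc$ into $\{0,1\}^K$, where $K\leq\operatorname{poly}(\ell)$ is a power of two. Distinct encodings are at Hamming distance at least $9\delta K$, for an absolute constant $\delta>0$. Encodings can be recognized and inverted in polynomial time by linear algebra.

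We need the existence of PCPs of proximity, also called assignment testers.

\begin{theorem}[\cite{BGHSV,DR,Din}]\label{thm:pcpp}
For every $\delta>0$ there are $\eta>0$ and a polynomial-time algorithm that converts a Boolean circuit into a list of constraints on its input bits and on auxiliary bits, with the following properties. Each constraint reads $O(1)$ bits. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in more than a $\delta$ fraction of its bits, then each of its extensions violates at least an $\eta$ fraction of the constraints.
\end{theorem}

Introduce blocks $Y_t$ and $Z_{t,c,i}$ of $K$ Boolean variables each, for $t\in[B]$, $c\in[R]$ and $i\in[L]$. For each quadruple $(t,s,c,i)$ with $s<t$, take a polynomial-size circuit that accepts $(Y_t,Y_s,Z_{s,c,i})$ exactly when
\begin{equation}\label{eq:circuit}
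Y_t=\Enc(h),\qquad Y_s=\Enc(h_s),\qquad Z_{s,c,i}=\Enc(\rho_s(c,i))
\end{equation}
for some valid history $h=(g_1,\rho_1,\dots,g_t)$ of length $t$. Apply Theorem~\ref{thm:pcpp} to each circuit, with separate auxiliary variables. Repeating constraints cyclically and halving $\eta$, we may assume that all lists have the same length $P\leq\operatorname{poly}(\ell)$, a power of two.

The \emph{tests of round} $t$ are indexed by $\mathcal T:=[B]\times[R]\times[L]\times[P]\times[K]$. Test $(s,c,i,r,k)$ reads the $k$th variable of $Y_t$. If $s\geq t$, it always passes. If $s<t$, it also reads the variables of the $r$th constraint of $(t,s,c,i)$, and passes when that constraint holds.

Since $|\mathcal T|\geq L^3$ is a power of two, we can identify $\mathcal T$ with a field and fix distinct elements $e_1,\dots,e_{L^3}$ in it. A \emph{sample} is a pair $\omega=(a,b)\in\Omega:=\mathcal T^2$, and its tests are $a+e_1b,\dots,a+e_{L^3}b$. For a uniform sample, these tests are uniform and pairwise independent. Chebyshev's inequality gives, for any set of tests of density at least $\mu>0$,
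\begin{equation}\label{eq:sample}
\Pr_{\omega\in\Omega}(\omega\text{ contains no test of the set})\leq\frac1{\mu L^3}.
\end{equation}

An \emph{address} is a tuple $(t,c,i,\omega)\in[B]\times[R]\times[L]\times\Omega$. It belongs to \emph{round} $t$, \emph{chain} $(t,c)$ and \emph{segment} $(t,c,i)$. Thus a round has $R$ chains, and a chain has $L$ segments. A \emph{label} is an address together with an assignment to the following two disjoint sets of variables:
\begin{itemize}
\item the variables read by the round-$t$ tests in $\omega$, assigned so that all these tests pass;
\item the blocks $Z_{t,c,i'}$ with $i'<i$, each assigned the encoding of some pattern.
\end{itemize}
An address has at most $2^{O(L^3)}(2^{L^2})^L\leq\operatorname{poly}(\ell)$ labels. The set $\mathcal V$ of all labels can therefore be listed in polynomial time. Every address of round $1$ has a label, so $|\mathcal V|\geq\ell$.

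A label $v$ \emph{excludes} a label $v'$ if their assignments disagree on some variable, if $v'$ belongs to an earlier round, or if $v'$ belongs to an earlier segment of the same chain.

\subsection{Amplifying the Gap}

Let $\mathcal G$ be a deletion game and $W$ a positive integer. Put
\[
W':=BRL|\Omega|W,\qquad p:=\frac{L^2}{4|\Omega|W}\leq1.
\]
We define a deletion game $\mathcal G'$ that contains one copy of $\mathcal G$ for each label. Its tasks are the pairs $(v,j)$, where $v\in\mathcal V$ and $j$ is a task of $\mathcal G$. The outcome of $(v,j)$ has two independent parts. The \emph{inner outcome} is distributed as the outcome of $j$. The \emph{signal} is blank with probability $1-p$, and is otherwise a uniform \emph{mark} $x\in[L^2]$. If $v$ lies in segment $(t,c,i)$, accepting $(v,j)$ deletes
\begin{enumerate}[(D1)]
\item the tasks $(v,j')$ such that the inner outcome deletes $j'$;
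\item all tasks of the labels that $v$ excludes;
\item if the signal is a mark $x$, all tasks of those labels in later segments of chain $(t,c)$ that assign to $Z_{t,c,i}$ the encoding of a pattern not containing $x$.
\end{enumerate}

The purpose of (D3) is that a policy can advance along a chain only by recording its marks in the challenge. When $\Phi$ is false, Lemma~\ref{lem:ip} confines most challenges to short lists, and random marks soon contradict every entry of such a list.

\begin{lemma}\label{lem:yes}
Let $\Phi$ be true. Suppose some policy for $\mathcal G$ always accepts at most $W$ tasks, and accepts at least $\alpha W$ in expectation. Then some policy for $\mathcal G'$ always accepts at most $W'$ tasks, and accepts at least $\alpha W'/2$ in expectation.
\end{lemma}

\begin{proof}
The policy visits the segments $(t,c,i)$ in lexicographic order, fixing values of variables as it goes. At the start of round $t$, it has chosen challenges $\rho_1,\dots,\rho_{t-1}$. It sets $Y_t$ to the encoding of the corresponding honest history. For each $(t,s,c,i)$, condition \eqref{eq:circuit} will hold by construction, and the policy sets the auxiliary variables to satisfy all constraints.

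In segment $(t,c,i)$, the policy goes through the samples $\omega$. For each, it takes the label at $(t,c,i,\omega)$ that agrees with the fixed values, and runs the given policy in that copy of $\mathcal G$. It abandons the segment as soon as $L^2/2$ marks have been drawn there. On leaving the segment, it chooses a pattern $\rho_t(c,i)$ containing all marks drawn there, and sets $Z_{t,c,i}=\Enc(\rho_t(c,i))$. Rules (D2) and (D3) never delete a task that this policy later needs.

A segment yields at most $|\Omega|W$ tasks. We may draw its signals in advance, as a list of $|\Omega|W$ independent signals that are used in order. The expected number of marks in the list is $L^2/4$, so with probability at least $1/2$ there are fewer than $L^2/2$. This event is independent of the inner outcomes, and on it the segment is not abandoned. Each of the $BRL$ segments therefore yields at least $\alpha|\Omega|W/2$ tasks in expectation.
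\end{proof}

\begin{lemma}\label{lem:no}
Let $\Phi$ be false. Suppose every policy for $\mathcal G$ accepts more than $\kappa W$ tasks with probability at most $\epsilon$. Then every policy for $\mathcal G'$ accepts more than $\kappa'W'$ tasks with probability at most $\epsilon'$, where
\[
\kappa'=\frac{32}{L^3}+\frac{C\kappa}{L},\qquad\epsilon'=|\mathcal V|\epsilon+BDe^{-R},\qquad C=5+\frac1\eta+\frac1\delta.
\]
\end{lemma}

\begin{proof}
It suffices to consider a deterministic policy. Call a label \emph{used} once one of its tasks is accepted. By (D2), used labels agree on their common variables. In particular, each address has at most one used label.

\emph{The copies of $\mathcal G$.} Fix a label $v$ and all randomness except the inner outcomes in its copy. The acceptances in that copy then form a policy for $\mathcal G$. So, except with probability $|\mathcal V|\epsilon$, each label yields at most $\kappa W$ tasks. In that case,
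\begin{equation}\label{eq:density}
\text{every set containing a fraction $\mu$ of all addresses yields at most $\mu\kappa W'$ tasks.}
\end{equation}

\emph{The marks.} Round $s$ \emph{locks} at the first acceptance after which its used labels together assign more than $(1-\delta)K$ variables of $Y_s$. Tasks of round $s$ accepted strictly after this are \emph{late}. Its other accepted tasks are \emph{early}. When the round locks, complete this partial assignment of $Y_s$ with zeros. At most one valid history of length $s$ has its encoding within distance $4\delta K$ of the resulting string. If there is one, call it $\hat h_s$.

Condition on the process up to the lock, suppose $\hat h_s$ exists, and fix $\rho\in\Bad(\hat h_s)$. A late task in segment $(s,c,i)$ \emph{contradicts} $\rho$ if its signal is a mark outside $\rho(c,i)$. Let $X_{s,\rho}$ count the late tasks of round $s$ that are not preceded, in their own chain, by a late task contradicting $\rho$.

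Whether a task is counted is determined before its signal is seen. Given the past, each counted task contradicts $\rho$ with probability exactly $p/2$. At most $R$ counted tasks do so, one per chain. The number $8R/p$ is an integer, and the Chernoff bound gives
\[
\Pr(X_{s,\rho}>8R/p)\leq\Pr\bigl(\operatorname{Bin}(8R/p,\,p/2)\leq R\bigr)\leq e^{-R}.
\]
So, except with probability $BDe^{-R}$,
\begin{equation}\label{eq:marks}
X_{s,\rho}\leq\frac{8R}{p}=\frac{32W'}{BL^3}\qquad\text{whenever $\hat h_s$ exists and $\rho\in\Bad(\hat h_s)$.}
\end{equation}

\emph{Counting the accepted tasks.} Fix a run in which \eqref{eq:density} and \eqref{eq:marks} hold. Let $\sigma$ be an assignment to all variables that extends every used label. Call $(t,s,c,i)$, with $s<t$, \emph{broken} if the value of $(Y_t,Y_s,Z_{s,c,i})$ under $\sigma$ is at distance more than $3\delta K$ from every input accepted by its circuit. Let $\tau$ be the largest $t$ for which at most $BR/L$ quadruples $(t,\cdot,\cdot,\cdot)$ are broken. It exists, because $t=1$ has no quadruples.

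Call a chain $(s,c)$ with $s<\tau$ \emph{clean} if no $(\tau,s,c,i)$ is broken. If there is a clean chain, then $\sigma(Y_\tau)$ is within distance $3\delta K$ of the encoding of a valid history $h=(g_1,\rho_1,\dots,g_\tau)$. This history is unique, by the distance of the code. Hence, for every clean chain $(s,c)$ and every $i$,
\begin{equation}\label{eq:close}
\operatorname{dist}\bigl(\sigma(Y_s),\Enc(h_s)\bigr)\leq3\delta K,\qquad
\operatorname{dist}\bigl(\sigma(Z_{s,c,i}),\Enc(\rho_s(c,i))\bigr)\leq3\delta K.
\end{equation}
Place each accepted task in the first of the following classes that applies. If there is no clean chain, the first two classes contain all of them.

\begin{enumerate}[(1)]
\item \emph{Tasks in rounds $t>\tau$.} In such a round, more than a $1/L^2$ fraction of the $BRL$ triples $(s,c,i)$ give broken quadruples. By Theorem~\ref{thm:pcpp}, $\sigma$ fails at least an $\eta/L^2$ fraction of the tests of round $t$. The sample of a used label contains none of these tests. By \eqref{eq:sample}, this class occupies at most a $1/(\eta L)$ fraction of the addresses.

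\item \emph{Tasks in round $\tau$, or in chains of earlier rounds that are not clean.} There are at most $BR/L$ such chains. The fraction of addresses is at most $1/B+1/L\leq2/L$.

\item \emph{Tasks in rounds $s<\tau$ with $\rho_s\notin\Bad(h_s)$.} By Lemma~\ref{lem:ip}, the fraction of addresses is at most $T/B\leq1/L$.

\item \emph{Early tasks.} Consider round $s$ just before it locks, or at the end of the run if it never locks. At least $\delta K$ variables of $Y_s$ are unassigned by its used labels. The samples of these labels therefore avoid a set of tests of density at least $\delta$. Apply \eqref{eq:sample}, and allow one more address per round for the label that causes the lock. The fraction of addresses is at most $1/(\delta L^3)+1/(RL|\Omega|)\leq(1+1/\delta)/L$.

\item \emph{All other tasks.} These are late tasks in clean chains $(s,c)$ with $\rho_s\in\Bad(h_s)$. The string formed when round $s$ locks is within distance $\delta K$ of $\sigma(Y_s)$, so \eqref{eq:close} gives $\hat h_s=h_s$. By \eqref{eq:marks}, the tasks of this class counted by the variables $X_{s,\rho_s}$ number at most $32W'/L^3$ in total.

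Any other task of this class comes after the first late task of its chain that contradicts $\rho_s$. Say that first task lies in segment $(s,c,i)$ and has mark $x\notin\rho_s(c,i)$. By (D2), no task of an earlier segment of the chain is accepted afterwards. If a task of a later segment were accepted afterwards, then by (D3) the string $\sigma(Z_{s,c,i})$ would encode a pattern containing $x$. It would be at distance at least $9\delta K$ from $\Enc(\rho_s(c,i))$, contrary to \eqref{eq:close}. The uncounted tasks thus occupy at most one segment per chain, which is a $1/L$ fraction of the addresses.
\end{enumerate}

The fractions of addresses sum to at most $C/L$. By \eqref{eq:density}, the run accepts at most $(C\kappa/L+32/L^3)W'$ tasks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathcal G_0$ be the game with a single task. It satisfies the hypotheses on $\mathcal G$ in Lemmas~\ref{lem:yes} and~\ref{lem:no} with $W_0=\alpha_0=\kappa_0=1$ and $\epsilon_0=0$. Apply the construction three times, with the same labels each time. The resulting game $\mathcal G_3$ has $n=|\mathcal V|^3$ tasks, where $\ell\leq n\leq\operatorname{poly}(\ell)$, and at most $(L^2+1)^3$ outcomes per task. Both $\mathcal G_3$ and $W_3=(BRL|\Omega|)^3$ are computable in polynomial time.

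If $\Phi$ is true, Lemma~\ref{lem:yes} shows that $\mathcal G_3$ has value at least $W_3/8$. If $\Phi$ is false, Lemma~\ref{lem:no} gives
\[
\kappa_3=\frac{32}{L^3}\Bigl(1+\frac CL+\frac{C^2}{L^2}\Bigr)+\frac{C^3}{L^3}=O(L^{-3}),\qquad\epsilon_3\leq\operatorname{poly}(\ell)\,e^{-\ell}.
\]
The value is then at most $\kappa_3W_3+n\epsilon_3=O(W_3/L^3)=O(W_3/\log n)$.

Convert $\mathcal G_3$ by Lemma~\ref{lem:embed} and set $\theta=W_3/16$. If $\Phi$ is true, then $\OPT\geq\theta$. If $\Phi$ is false, then $\OPT<\theta/(\gamma_0\log n)$ for a sufficiently small absolute constant $\gamma_0$. Since $n\geq\ell$ is large, $\gamma_0\log n\geq1$. Deciding the truth of $\Phi$ is PSPACE-complete, which finishes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} locates the transition from PSPACE to NP up to a constant factor, and we have not optimized $\gamma_0$. For DSRSE, Theorem~\ref{thm:D} concerns the exact value and uses exponentially large weights; we do not determine the approximability of that model.
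\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, \emph{Proof verification and the hardness of approximation problems}, J. ACM, 45 (1998).
\bibitem{BGHSV} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, \emph{Robust PCPs of proximity, shorter PCPs, and applications to coding}, SIAM J. Comput., 36 (2006).
\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, and P. Shor, \emph{Random debaters and the hardness of approximating stochastic functions}, SIAM J. Comput., 26 (1997).
\bibitem{DGV} B. C. Dean, M. X. Goemans, and J. Vondr\'ak, \emph{Adaptivity and approximation for stochastic packing problems}, in Proc. SODA, 2005.
\bibitem{Din} I. Dinur, \emph{The PCP theorem by gap amplification}, J. ACM, 54 (2007).
\bibitem{DR} I. Dinur and O. Reingold, \emph{Assignment testers: Towards a combinatorial proof of the PCP theorem}, SIAM J. Comput., 36 (2006).
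\bibitem{Dru} A. Drucker, \emph{Efficient probabilistically checkable debates}, in Proc. APPROX--RANDOM, 2011.
\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy, \emph{Interactive proofs and the hardness of approximating cliques}, J. ACM, 43 (1996).
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.
\bibitem{GT} R. Gong and A. Toriello, \emph{Dynamic interval scheduling with random start and end times}, arXiv:2602.07217, 2026.
\bibitem{GNS} A. Gupta, V. Nagarajan, and S. Singla, \emph{Adaptivity gaps for stochastic probing: Submodular and XOS functions}, in Proc. SODA, 2017.
\bibitem{Jus} J. Justesen, \emph{A class of constructive asymptotically good algebraic codes}, IEEE Trans. Inform. Theory, 18 (1972).
\bibitem{KT} J. Kleinberg and \'E. Tardos, \emph{Algorithm Design}, Addison-Wesley, 2006.
\bibitem{MT} C. Muir and A. Toriello, \emph{Dynamic node packing}, Math. Program., 196 (2022), pp. 875--906.
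\bibitem{Pap} C. H. Papadimitriou, \emph{Games against nature}, J. Comput. System Sci., 31 (1985).
\bibitem{PPSW} C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, \emph{Online stochastic max-weight bipartite matching: Beyond prophet inequalities}, in Proc. EC, 2021; arXiv:2102.10261.
\bibitem{Sha} A. Shamir, \emph{IP = PSPACE}, J. ACM, 39 (1992).
\bibitem{She} A. Shen, \emph{IP = PSPACE: Simplified proof}, J. ACM, 39 (1992).
\bibitem{Sho} V. Shoup, \emph{New algorithms for finding irreducible polynomials over finite fields}, Math. Comp., 54 (1990).
\bibitem{Zuc} D. Zuckerman, \emph{Linear degree extractors and the inapproximability of Max Clique and Chromatic Number}, Theory Comput., 3 (2007).
\end{thebibliography}
\end{document}
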